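\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[viscosity CQ method]
{Strong convergence and cycling of the viscosity CQ method in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized CQ method projects a fixed anchor onto a suitable set
at each step. We ask whether the anchor can be replaced by the value
of a contraction $f$. For Halpern's process and for the monotone C
method this is known to be harmless. For the CQ method it is not. The
implicit version converges for all admissible data if and only if
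$I-f$ satisfies the Frobenius integrability condition; no smoothness
is assumed. Otherwise it cycles, already for a Banach contraction and
the half-spaces of Nakajo and Takahashi. The explicit version meets a
second obstruction: it converges for all gradient contractions with
coefficient at most $1/3$, and $1/3$ is sharp. Averaging the anchor
restores convergence for every contraction.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, $C$ a nonempty closed convex subset
of $H$, and $T:C\to C$ a mapping with fixed point set $F(T)$. A
mapping $f:H\to H$ is a contraction with coefficient $\rho\in[0,1)$
if $\|f(x)-f(y)\|\le\rho\|x-y\|$ for all $x,y$. We always write
$G=I-f$ and denote the fixed point of $f$ by $o$. Thus $Go=0$ and
\begin{equation}\tag{1.1}
\ip{Gx-Gy}{x-y}\ge(1-\rho)\|x-y\|^2,\qquad
\|Gx-Gy\|\le(1+\rho)\|x-y\|.
\end{equation}
When $F(T)$ is nonempty, closed and convex, there is exactly one point
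$q$ with $q=P_{F(T)}f(q)$. It solves the variational inequality
\begin{equation}\tag{1.2}
q\in F(T),\qquad \ip{Gq}{z-q}\ge0\quad\text{for all }z\in F(T).
\end{equation}

Two classical methods approximate $P_{F(T)}x_0$, which is the case
$f\equiv x_0$. The first is Halpern's process \cite{Hal}. Moudafi
\cite{Mou} replaced its anchor $x_0$ by $f(x_n)$ and obtained the
viscosity process
$$x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)Tx_n .$$
Suzuki \cite{Suz} proved that, for nonexpansive $T$, the convergence
of Halpern's process for all anchors implies that of Moudafi's
process for all contractions.

The second is the CQ method of Haugazeau \cite{Hau} and of Nakajo and
Takahashi \cite{NT}; see also \cite{BC}. He and Shi gave it the
following general form.

\begin{theorem}[see \cite{HS}]
Let $T:C\to C$ be $L$-Lipschitz, with $F(T)$ nonempty, closed and
convex, and with $I-T$ demiclosed at zero. Let $x_0\in C$ and
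$$x_{n+1}=P_{C_n^*\cap Q_n}x_0,\qquad
Q_n=\{z\in C:\ip{z-x_n}{x_n-x_0}\ge0\},$$
where the $C_n^*$ are closed convex sets such that
\begin{equation}\tag{1.3}
F(T)\subset C_n^*\subset
\{z\in C:\|x_n-Tx_n\|\le\mu\|x_n-z\|+\theta_n(z)\}
\end{equation}
for a constant $\mu\ge L+1$ and functions $\theta_n\ge0$ with
$\theta_n(x_{n+1})\to0$. Then $x_n\to P_{F(T)}x_0$.
\end{theorem}

We call $C$, $T$, $x_0$ and $\{C_n^*\}$ with these properties
\emph{admissible data}. The basic example is a nonexpansive $T$ with
$F(T)\ne\emptyset$ and the sets $C_n^*=C(x_n)$ of \cite{NT}, where
\begin{equation}\tag{1.4}
C(x)=\{z\in C:\|z-Tx\|\le\|z-x\|\}.
\end{equation}

\begin{remark}
In \cite[Remark 1.1]{HS} each step is split into two parts: a set is
constructed, and the anchor is projected onto it. Theorem 1.1 shows
that the first part is almost arbitrary. How much freedom is there in
the second? In particular, does Suzuki's principle hold for the CQ
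method? To make this precise, let the anchor move:
\begin{equation}\tag{1.5}
\left\{\begin{array}{l}
x_0\in C,\quad Q_0=C,\\
x_{n+1}=P_{C_n^*\cap Q_n}u_n,\\
Q_{n+1}=\{z\in C:\ip{z-x_{n+1}}{x_{n+1}-u_n}\ge0\}.
\end{array}\right.
\end{equation}
We call (1.5) the \emph{explicit CQ method} if $u_n=f(x_n)$, and the
\emph{implicit CQ method} if $u_n=f(x_{n+1})$. In the second case
$x_{n+1}$ solves the variational inequality for $G$ over
$C_n^*\cap Q_n$. Adapting a term of \cite{HS}, we say that a method is
TRUE for $f$ if $x_n\to q$ strongly for all admissible data.
\end{remark}

The closest earlier results are all positive. Kimura and Nakajo
\cite{KN} introduced viscosity into the monotone C (shrinking
projection) method of \cite{TTK}, which retains all earlier
constraints. If $G$ is a gradient, the implicit method is of the type
studied by Combettes \cite{Com}, and the potential of $G$ increases
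along the iterates. The outer approximation methods of
\cite{DH,GRZ} treat non-gradient operators, but use vanishing step
sizes and no set $Q_n$. We know of no earlier counterexample or
convergence criterion for either method of Remark 1.1.

Our main result, in Section 3, is that the implicit method is TRUE
exactly when $G$ satisfies the Frobenius condition $G\wedge dG=0$.
Section 4 gives applications. In Section 5 we show that the same
condition characterizes the explicit method when $\rho\le1/11$, and we
find the sharp constant $1/3$ for gradients. Section 6 gives a choice
of $u_n$ that works for every contraction. In Section 7 we compare
these methods with the three monotone methods of \cite{HS}.

The link between cycles and integrability is classical in the theory
of revealed preference \cite{Gal,HR}, where the plane is also known to
be exceptional \cite{Ros}. We borrow that idea. What has to be added
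is an estimate independent of the dimension, and a proof that a cycle
can be produced by the sets (1.4) of a single contraction.

\section{Preliminaries and lemmas}

Write $\Pi(x,\nu)=\{z\in H:\ip{z-x}{\nu}\ge0\}$ and
$d_n=x_{n+1}-x_n$. For (1.5) and $n\ge1$ put
$$\nu_n=x_n-u_{n-1},\qquad H_n=\Pi(x_n,\nu_n),$$
so that $Q_n=C\cap H_n$.

For a finite-dimensional subspace $E$ of $H$, let $f_E=P_Ef|_E$. This
is a contraction of $E$. We call $(E,x)$ a \emph{regular pair} if
$x\in E$, $f_E$ is differentiable at $x$, and $P_EGx\ne0$. By
Rademacher's theorem this holds for almost every $x\in E\neq\{0\}$.
We say that $G$ is \emph{integrable} if, for every regular pair,
\begin{equation}\tag{2.1}
\ip{f_E'(x)v}{w}=\ip{f_E'(x)w}{v}\qquad
\text{for all }v,w\in E\cap(Gx)^\perp .
\end{equation}
For a differentiable $f$ this means that the bilinear form of $f'(x)$
is symmetric on $(Gx)^\perp$ whenever $x\ne o$. In $\mathbb R^3$ it
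reads $\ip{G}{\operatorname{curl}G}=0$. The condition holds if $f$ is
a gradient, and it holds for every $f$ if $\dim H\le2$.

\begin{lemma}
Let $K$ be closed and convex. Then $z=P_Ku$ if and only if
$z\in K\subset\Pi(z,z-u)$.
\end{lemma}

By this standard fact and induction, (1.5) is well defined and
\begin{equation}\tag{2.2}
F(T)\subset C_n^*\cap Q_n\subset Q_{n+1}.
\end{equation}
In the implicit method, $x_{n+1}$ is the unique fixed point of
$P_{C_n^*\cap Q_n}f$.

\begin{lemma}[see \cite{Kir,Val}]
A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with
the same Lipschitz constant.
\end{lemma}

\begin{lemma}[see \cite{BH}]
If $\psi:H\to\mathbb R$ is convex and $\nabla\psi$ is
$\ell$-Lipschitz, then
$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le
\ell\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y}$.
\end{lemma}

\begin{lemma}[see \cite{Xu}]
Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where
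$t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then
$a_n\to0$.
\end{lemma}

\begin{lemma}
Let the data be admissible. Suppose $x_{n+1}=P_{K_n}u_n\in C_n^*$,
where $K_n\supset F(T)$ is closed and convex. Then:

{\rm(i)} $\|x_{n+1}-q\|^2\le\ip{u_n-q}{x_{n+1}-q}$.

{\rm(ii)} If $\{x_n\}$ is bounded and $d_{n_i}\to0$, then
$\limsup_i\ip{f(q)-q}{x_{n_i}-q}\le0$.

{\rm(iii)} If $u_n=f(x_n)$ for all $n$, or $u_n=f(x_{n+1})$ for all
$n$, then $\{x_n\}$ is bounded, and $d_n\to0$ implies $x_n\to q$.
\end{lemma}

\begin{proof}
Part (i) is Lemma 2.1 applied to $q\in K_n$. In (ii), (1.3) gives
$x_{n_i}-Tx_{n_i}\to0$. So all weak cluster points of $\{x_{n_i}\}$
lie in $F(T)$, and (1.2) applies.

In (iii) write $u_n=f(x_{n+j})$ with $j\in\{0,1\}$. By (i),
$\|x_{n+1}-q\|\le\rho\|x_{n+j}-q\|+\|f(q)-q\|$, so $\{x_n\}$ is
bounded. Again by (i),
$$(1-\rho)\|x_{n+1}-q\|^2\le\rho\|d_n\|\,\|x_{n+1}-q\|
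+\ip{f(q)-q}{x_{n+1}-q},$$
and (ii) finishes the proof.
\end{proof}

The next lemma replaces the monotonicity of $\|x_n-x_0\|$, on which
the proof of Theorem 1.1 rests. The function $V$ in its proof is
modelled on the income compensation function of \cite{HU}. For
Frobenius' theorem with Lipschitz data see \cite{Sim}; we need
explicit constants and argue directly.

\begin{lemma}
Let $G$ be integrable and $p\ne o$. Let $x_1,\dots,x_N\in H$ be such
that, for $n<N$, the segment $[x_n,x_{n+1}]$ misses the ray
$\{o+t(p-o):t\le0\}$ and $\ip{Gx_n}{d_n}\ge-\beta_n$, where
$\beta_n\ge0$. Then, with $k=\exp(2\pi\rho/(1-\rho))$,
$$\frac{1-\rho}{2(1+\rho)k}\sum_{n<N}\|d_n\|^2\le
\frac k2\|x_N-o\|^2+\frac{k}{1-\rho}\sum_{n<N}\beta_n .$$
\end{lemma}

\begin{proof}
Let $E$ be the span of $o,p,x_1,\dots,x_N$. We replace $f$ by $f_E$
and move the origin to $o$. Let $U$ be the complement of the ray in
$E$.

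\emph{Step 1: smoothing.} At points of differentiability put
\begin{align*}
A_x(v,w)&=\ip{G'(x)v}{w}-\ip{G'(x)w}{v},\\
\Omega_x(u,v,w)&=\ip{Gx}{u}A_x(v,w)+\ip{Gx}{v}A_x(w,u)
+\ip{Gx}{w}A_x(u,v).
\end{align*}
Then $|A_x(v,w)|\le2\rho\|v\|\|w\|$. The trilinear form $\Omega_x$ is
alternating, and by (2.1) it vanishes when two of its arguments lie in
the hyperplane $(Gx)^\perp$. Hence $\Omega_x=0$ for almost every $x$.

Let $\eta_\delta$ be a smooth probability density supported in the
ball of radius $\delta$ about $0$. Put
$f_\delta=f*\eta_\delta-(f*\eta_\delta)(0)$ and $G_\delta=I-f_\delta$.
Then $f_\delta$ is a smooth contraction with coefficient $\rho$ that
fixes $0$, and $\|G_\delta x-Gy\|\le4\delta$ whenever
$\|x-y\|\le\delta$. Define $A^\delta$ and $\Omega^\delta$ from
$G_\delta$. Since $A^\delta=A*\eta_\delta$, subtracting
$\Omega*\eta_\delta=0$ from $\Omega^\delta$ gives
\begin{equation}\tag{2.3}
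|\Omega^\delta_x(u,v,w)|\le24\delta\|u\|\|v\|\|w\|.
\end{equation}

\emph{Step 2: the function $V$.} For $x\in U$ the segment
$\gamma(t)=(1-t)x+tp$, $0\le t\le1$, avoids $0$. Solve
$$s'=-\frac{\ip{G_\delta(e^s\gamma)}{\gamma'}}
{\ip{G_\delta(e^s\gamma)}{\gamma}},\qquad s(0)=0 .$$
By (1.1) the right side is smooth and bounded in $s$. So the solution
exists on $[0,1]$ and depends smoothly on $x$. The curve
$z=e^s\gamma$ starts at $x$, ends on the ray through $p$, and
satisfies
\begin{equation}\tag{2.4}
\ip{G_\delta z}{z'}=0 .
\end{equation}
Define $V(x)=\frac12\|z(1)\|^2$.

Let the subscript $\perp$ denote the component orthogonal to $z(t)$.
The angular speed $\phi=\|z'_\perp\|/\|z\|$ is the same as that of
$\gamma$, so $\int_0^1\phi\,dt\le\pi$. By (2.4),
$$(\log\|z\|)'\,\ip{G_\delta z}{z}=\ip{f_\delta(z)}{z'_\perp},
\qquad\text{so}\qquad|(\log\|z\|)'|\le\frac{\rho\phi}{1-\rho}.$$
Therefore $\|z(t)\|^2\le k\|x\|^2$ and $0\le V(x)\le\frac k2\|x\|^2$.

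\emph{Step 3: the gradient of $V$.} Differentiate with respect to $x$
in a direction $h$. Put
$$\zeta=\partial_hz=(\partial_hs)z+(1-t)e^sh,\qquad
\omega=\ip{G_\delta z}{\zeta}.$$
Differentiating (2.4) gives
$\ip{G_\delta z}{\zeta'}=-\ip{G_\delta'(z)\zeta}{z'}$, whence
$\omega'=A^\delta_z(z',\zeta)$. By (2.4) again,
$$\Omega^\delta_z(z,z',\zeta)
=\ip{G_\delta z}{z}\,\omega'+A^\delta_z(z,z')\,\omega .$$
Both forms are alternating. Thus $\omega'=a\omega+r$, where
$$a=-\frac{A^\delta_z(z,z'_\perp)}{\ip{G_\delta z}{z}},\qquad
r=\frac{\Omega^\delta_z(z,z'_\perp,\zeta_\perp)}{\ip{G_\delta z}{z}}.$$
We have $|a|\le2\rho\phi/(1-\rho)$, so $\int_0^1|a|\,dt\le\log k$.
Also $\|\zeta_\perp\|\le e^s\|h\|\le\sqrt k\|x\|\|h\|/\|\gamma\|$.
Hence (2.3) gives $\int_0^1|r|\,dt=O(\delta)\|h\|$, uniformly for $x$
in compact subsets of $U$. Finally,
$$\omega(0)=\ip{G_\delta x}{h},\qquad
\partial_hV(x)=\|z(1)\|^2\partial_hs(1)
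=\frac{\|z(1)\|^2}{\ip{G_\delta z(1)}{z(1)}}\,\omega(1).$$
Solving the linear equation for $\omega$, we obtain
$$\nabla V(x)=m(x)Gx+O(\delta),\qquad
\frac1{(1+\rho)k}\le m(x)\le\frac k{1-\rho},$$
uniformly on compact subsets of $U$.

\emph{Step 4: summation.} By (1.1),
$\ip{G(x_n+td_n)}{d_n}\ge t(1-\rho)\|d_n\|^2-\beta_n$. Integrating
along $[x_n,x_{n+1}]\subset U$ gives
$$V(x_{n+1})-V(x_n)\ge\frac{1-\rho}{2(1+\rho)k}\|d_n\|^2
-\frac{k\beta_n}{1-\rho}-O(\delta).$$
Sum over $n<N$, use the bounds on $V$, and let $\delta\to0$.
\end{proof}

The last lemma turns a small polygon into an orbit. In it, $C=H$.

\begin{lemma}
Fix $N\ge2$ and $\bar x,g\in H$ with $g\ne0$. For each small
$\eps>0$, let $\{x_n\}$ and $\{\nu_n\}$ be $N$-periodic sequences in
$H$, and let $y$ satisfy $\ip{y-x_1}{\nu_1}=0$. Put
$H_n=\Pi(x_n,\nu_n)$, $b_n=\nu_{n+1}-\nu_n$ and $x_*=y-\nu_1$. Assume
that, as $\eps\to0$:

{\rm(i)} $\ip{\nu_n}{d_n}=0$ for all $n$;

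{\rm(ii)} $x_n-\bar x$, $y-\bar x$ and $\nu_n-g$ are $O(\eps)$, and
$\ip{g}{x_n-\bar x}=O(\eps^2)$;

{\rm(iii)} the limits $\lambda_n=\lim\eps^{-2}\ip{b_n}{d_n}$ and
$\kappa_{nm}=\lim\eps^{-2}\ip{b_n-b_m}{x_n-x_m}$ exist, $\lambda_n>0$,
and
$$\kappa_{nm}+(\sqrt{\lambda_n}-\sqrt{\lambda_m})^2<0\qquad
(n\not\equiv m \bmod N).$$
Then for small $\eps$ the points $x_*,x_1,\dots,x_N$ are distinct, and
there is a contraction $T:H\to H$ whose sets {\rm(1.4)} satisfy
\begin{equation}\tag{2.5}
C(x_*)=H_1,\qquad x_{n+1}\in C(x_n)\cap H_n\subset H_{n+1}
\quad\text{for all }n.
\end{equation}
\end{lemma}

\begin{proof}
The points are distinct because $\kappa_{nm}<0$ and
$x_*\to\bar x-g$. Since $\|b_n\|^2=O(\eps^2)$, for small $\eps$ there
is $\tau_n>0$ with
$$\|b_n+\tau_n\nu_n\|^2=\eps^{-1}\ip{b_n}{d_n}=\eps(\lambda_n+o(1)).$$
Then $\tau_n=\sqrt\eps\,(\sqrt{\lambda_n}/\|g\|+o(1))<1$. Put
$r_n=\eps(b_n+\tau_n\nu_n)$. By (i),
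\begin{equation}\tag{2.6}
\|r_n\|^2=\ip{r_n}{d_n},\qquad
r_n=\eps^{3/2}\bigl(\sqrt{\lambda_n}\,g/\|g\|+o(1)\bigr).
\end{equation}
Define $Tx_n=x_n+2r_n$ and $Tx_*=y+\nu_1$.

Clearly $C(x_*)=\Pi(y,\nu_1)=H_1$. By (2.6) and (i),
$$C(x_n)=\Pi(x_n+r_n,r_n)=\Pi(x_{n+1},r_n),\qquad
H_n=\Pi(x_{n+1},\nu_n).$$
Since $\nu_{n+1}=\eps^{-1}r_n+(1-\tau_n)\nu_n$ has positive
coefficients, (2.5) follows.

By (ii), $\ip{\nu_l}{x_n-x_m}=O(\eps^2)$ for all $l,n,m$. So for
$n\not\equiv m$,
\begin{align*}
\tfrac14\bigl(\|Tx_n-Tx_m\|^2-\|x_n-x_m\|^2\bigr)
&=\ip{r_n-r_m}{x_n-x_m}+\|r_n-r_m\|^2\\
&=\eps^3\bigl(\kappa_{nm}+(\sqrt{\lambda_n}-\sqrt{\lambda_m})^2
+o(1)\bigr).
\end{align*}
Likewise, using $\ip{\nu_1}{y-x_n}=\ip{\nu_1}{x_1-x_n}=O(\eps^2)$,
\begin{align*}
\tfrac14\bigl(\|Tx_*-Tx_n\|^2-\|x_*-x_n\|^2\bigr)
&=\ip{\nu_1-r_n}{y-x_n-r_n}\\
&=-\eps^{3/2}\bigl(\|g\|\sqrt{\lambda_n}+o(1)\bigr).
\end{align*}
Both quantities are negative for small $\eps$. Thus $T$ has Lipschitz
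constant less than $1$ on a finite set, and Lemma 2.2 extends it to
$H$.
\end{proof}

\section{Main result}

\begin{theorem}
For every contraction $f:H\to H$ the following are equivalent.

{\rm(a)} The implicit CQ method is TRUE for $f$.

{\rm(b)} The implicit CQ method with $C=H$ and $C_n^*=C(x_n)$
converges for every contraction $T:H\to H$ and every $x_0\in H$.

{\rm(c)} $G=I-f$ is integrable.

\noindent If {\rm(c)} fails, then $T$ and $x_0$ in {\rm(b)} can be
chosen so that $\{x_n\}_{n\ge1}$ is periodic and not constant.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b) is clear.

(c)$\Rightarrow$(a). By Lemma 2.5, $\{x_n\}$ is bounded and it is
enough to prove $d_n\to0$. This is trivial if $x_n=o$ for all $n\ge1$.
Suppose $x_n\ne o$ for some $n\ge1$. Here $\nu_n=Gx_n$, and
$\ip{o-x_n}{Gx_n}<0$ by (1.1). So $o\notin H_n$, and $x_{n+1}\ne o$.
By induction, $o\notin H_n$ for all large $n$.

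For such $n$, the half-space $H_n$ contains $q$ but not $o$. Hence
$q\ne o$, and $H_n$ misses the ray $\{o+t(q-o):t\le0\}$. It also
contains $[x_n,x_{n+1}]$, and $\ip{Gx_n}{d_n}\ge0$. Lemma 2.6 with
$p=q$ and $\beta_n=0$ now gives $\sum\|d_n\|^2<\infty$.

It remains to construct a periodic orbit when (c) fails. Let
$(E,\bar x)$ be a regular pair that violates (2.1). Put $g=G\bar x$
and $M=I-f_E'(\bar x)$, and choose $e\in E$ with $\ip ge=1$.

\emph{Step 1: a polygon.} Take a plane in $E\cap g^\perp$ on which the
form $\ip{M\cdot}{\cdot}$ is not symmetric. The symmetric part of this
form is positive definite. Using a suitably oriented basis that is
orthonormal for the symmetric part, we identify the plane with
$\mathbb C$ so that
$$\ip{Mv}{w}=\re[(1+i\omega)v\bar w]\qquad\text{for some }\omega>0.$$
Let $0<\vartheta<2\arctan\omega$, and put
$$\zeta=e^{i\vartheta},\qquad t=\tan(\vartheta/2),\qquad
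\sigma_0=\sqrt{(\omega-t)/(\omega+t)}\in(0,1).$$
As $\vartheta\uparrow2\arctan\omega$ we have $\sigma_0\to0$. So we can
fix $\vartheta$ such that $\zeta$ is a root of unity, of order
$N\ge3$, and
\begin{equation}\tag{3.1}
6(1+\omega)\sigma_0+16\sigma_0^2<1-\cos\vartheta .
\end{equation}
For $\sigma\in[0,1]$ put $w_n=\zeta^n+\sigma\bar\zeta^n$ and
$\ell_n(\sigma)=\ip{Mw_n}{w_{n+1}-w_n}$. Since
$\sum_{n<N}\zeta^{2n}=0$,
\begin{equation}\tag{3.2}
\begin{aligned}
\frac1N\sum_{n=0}^{N-1}\ell_n(\sigma)
&=\re\bigl[(1+i\omega)\bigl(\bar\zeta-1+\sigma^2(\zeta-1)\bigr)\bigr]\\
&=(\omega+t)(\sigma_0^2-\sigma^2)\sin\vartheta .
\end{aligned}
\end{equation}

\emph{Step 2: closing the polygon.} Put
$x_n=\bar x+\eps w_n+\eps^2h_ne$ with $h_0=0$. Determine
$h_1,\dots,h_N$ successively from $\ip{Gx_n}{d_n}=0$, that is,
$$h_{n+1}-h_n=-\frac{\ip{Gx_n}{w_{n+1}-w_n}}{\eps\ip{Gx_n}{e}} .$$
If $h_n$ is bounded as $\eps\to0$, then
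$P_EGx_n=P_Eg+\eps Mw_n+o(\eps)$. By induction, for small $\eps$ the
$h_n$ are well defined and continuous in $\sigma$, and
$h_{n+1}-h_n=-\ell_n(\sigma)+o(1)$ uniformly in $\sigma$. By (3.2),
$h_N$ has opposite signs at $\sigma=0$ and $\sigma=1$. So $h_N=0$ for
some $\sigma=\sigma_\eps$, and (3.2) forces $\sigma_\eps\to\sigma_0$.
With this value $x_N=x_0$. Extend $\{x_n\}$ periodically and put
$\nu_n=Gx_n$ and $y=x_1$. Conditions (i) and (ii) of Lemma 2.7 hold.

\emph{Step 3: condition {\rm(iii)}.} The limits exist, and they are
computed from $w_n$ with $\sigma=\sigma_0$. First,
$$\sqrt{\lambda_n}=|w_{n+1}-w_n|
=|\zeta-1|\,|1-\sigma_0\bar\zeta^{\,2n+1}|>0 .$$
With $\Delta=\zeta^n-\zeta^m$ this gives
$|\sqrt{\lambda_n}-\sqrt{\lambda_m}|\le4\sigma_0|\Delta|$. Second,
\begin{align*}
\kappa_{nm}&=\re\bigl[(1+i\omega)
\bigl((\zeta-1)\Delta+\sigma_0(\bar\zeta-1)\bar\Delta\bigr)
(\bar\Delta+\sigma_0\Delta)\bigr]\\
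&\le\bigl(\cos\vartheta-1-\omega\sin\vartheta
+6(1+\omega)\sigma_0\bigr)|\Delta|^2 .
\end{align*}
So (iii) follows from (3.1).

\emph{Step 4: the orbit.} Take $T$ from Lemma 2.7 and start the method
at $x_*$. We have $f(x_n)=x_n-\nu_n$. By (2.5) and Lemma 2.1,
$$x_1=P_{C(x_*)}f(x_1),\qquad
x_{n+1}=P_{C(x_n)\cap H_n}f(x_{n+1})\quad(n\ge1).$$
Hence the method generates $x_1,x_2,\dots$, and (b) fails.
\end{proof}

\section{Applications of the main result}

Let $\mathcal A:H\to H$ be $\eta$-strongly monotone and
$K$-Lipschitz. Then $f=I-\eta K^{-2}\mathcal A$ is a contraction.
Multiplying $G$ by a positive constant changes neither the implicit
method nor condition (2.1). Theorem 3.1 therefore gives the following.

\begin{corollary}
Let $x_{n+1}$ solve the variational inequality for $\mathcal A$ over
$C_n^*\cap Q_n$, where $Q_0=C$ and $Q_n=C\cap\Pi(x_n,\mathcal Ax_n)$
for $n\ge1$. This sequence converges to the solution over $F(T)$ for
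all admissible data if and only if $\mathcal A$ is integrable. In
particular, it always does so when $\dim H\le2$.
\end{corollary}

\begin{corollary}
Let $\dim H\ge3$ and $f(x)=Bx+b$, where $B$ is linear and $\|B\|<1$.
The implicit CQ method is TRUE for $f$ if and only if $B=B^*$.
\end{corollary}

\begin{proof}
If $B=B^*$, then (2.1) holds. Conversely, given $v,w\in H$, choose
$g\ne0$ orthogonal to both. Let $x=G^{-1}g$ and
$E=\operatorname{span}\{x,g,v,w\}$. Then $(E,x)$ is regular, and (2.1)
gives $\ip{Bv}{w}=\ip{Bw}{v}$.
\end{proof}

Thus in $\mathbb R^3$ an arbitrarily small nonsymmetric linear
perturbation of the anchor can make the method cycle.

\section{Generalized CQ algorithms for Moudafi's iteration process}

We now take $u_n=f(x_n)$, so that $\nu_n=x_n-f(x_{n-1})$. The delay
creates a second obstruction. The next two lemmas locate it from both
sides. The choice of inequalities in the first follows the multiplier
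method of \cite{ZF}.

\begin{lemma}
Let the contraction $f$ be a gradient, and suppose that
\begin{equation}\tag{5.1}
\ip{f(x)-f(y)}{x-y}\le\tfrac13\|x-y\|^2\qquad\text{for all }x,y\in H.
\end{equation}
If $\{x_n\}$ is bounded and $\ip{x_{n+1}-f(x_n)}{d_{n+1}}\ge0$ for all
$n$, then $d_n\to0$.
\end{lemma}

\begin{proof}
By (5.1), $\frac13I-f=\nabla\psi$ with $\psi$ convex. This gradient is
$\ell$-Lipschitz with $\ell=\frac13+\rho$. Put
$$\chi_n=\nabla\psi(x_n),\qquad\xi_n=\chi_{n+1}-\chi_n,\qquad
D_n=d_{n+1}-d_n .$$
Write $a_n\approx a_n'$ if the partial sums of $a_n-a_n'$ are bounded.
Note that $a_n\approx a_{n+1}$ for every bounded sequence.

We have $x_{n+1}-f(x_n)=\frac23x_{n+1}+\frac13d_n+\chi_n$. Since
$\ip{x_{n+1}}{d_{n+1}}\approx-\frac12\|d_{n+1}\|^2$,
\begin{equation}\tag{5.2}
\ip{\tfrac23x_{n+1}+\tfrac13d_n}{d_{n+1}}
\approx-\tfrac13\|d_{n+1}\|^2+\tfrac13\ip{d_n}{d_{n+1}}
\approx-\tfrac16\|D_n\|^2 .
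\end{equation}
By convexity and Lemma 2.3,
\begin{align*}
2\ip{\chi_n}{d_{n+1}}
&=\ip{\chi_n}{x_{n+2}-x_n}+\ip{\chi_n}{d_{n+1}}-\ip{\chi_n}{d_n}\\
&\le\psi(x_{n+2})-\psi(x_n)+\ip{\chi_n}{d_{n+1}}-\ip{\chi_n}{d_n}\\
&\approx-\ip{\xi_n}{d_{n+1}}=-\ip{\xi_n}{d_n}-\ip{\xi_n}{D_n}\\
&\le-\ell^{-1}\|\xi_n\|^2+\|\xi_n\|\|D_n\|\le\tfrac\ell4\|D_n\|^2 .
\end{align*}
Add half of this to (5.2) and use the hypothesis. Since
$\frac16-\frac\ell8=\frac{1-\rho}8>0$, we get
$\sum\|D_n\|^2<\infty$. Hence $x_{n+j}-x_n-jd_n\to0$ for each fixed
$j$. It follows that $j\limsup\|d_n\|\le2\sup\|x_n\|$ for every $j$,
so $d_n\to0$.
\end{proof}

\begin{lemma}
Let $E$ be a Euclidean space, $W$ a subspace, and $B:E\to E$ linear.
Suppose that $\ip{B\cdot}{\cdot}$ is not symmetric on $W$, or that
$\ip{Bw}{w}>\frac13\|w\|^2$ for some $w\in W$. Then there is an
$N$-periodic sequence $\{w_n\}\subset W$ with $w_{n+1}\ne w_n$ for all
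$n$ and
$$S=\sum_{n=0}^{N-1}\ip{w_n-Bw_{n-1}}{w_{n+1}-w_n}>0 .$$
\end{lemma}

\begin{proof}
Let $w_n=v\cos n\vartheta+w\sin n\vartheta$, with $v,w\in W$ and
$\vartheta=2\pi/N$, $N\ge3$. Put $c=\|v\|^2+\|w\|^2$,
$\alpha=\ip{Bv}{w}-\ip{Bw}{v}$ and $\beta=\ip{Bv}{v}+\ip{Bw}{w}$.
Averaging over $n$ gives
\begin{align*}
2S/N&=c(\cos\vartheta-1)-\beta(\cos2\vartheta-\cos\vartheta)
-\alpha(\sin2\vartheta-\sin\vartheta)\\
&=-\alpha\vartheta+\tfrac12(3\beta-c)\vartheta^2+O(\vartheta^3).
\end{align*}
In the first case choose $v,w$ with $\alpha<0$. In the second take
$v=0$ and the given $w$. Then $S>0$ for large $N$. A small
perturbation makes consecutive terms distinct.
\end{proof}

\begin{theorem}
The explicit CQ method is TRUE for $f$ in each of the following cases.

{\rm(i)} $f$ is a gradient and satisfies {\rm(5.1)}. This includes
every gradient contraction with $\rho\le1/3$.

{\rm(ii)} $G$ is integrable and $\rho\le1/11$.
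\end{theorem}

\begin{proof}
By Lemma 2.5, $\{x_n\}$ is bounded and it is enough to prove
$d_n\to0$. In case (i) this is Lemma 5.1, because
$x_{n+2}\in H_{n+1}$.

In case (ii) we may take $\rho=1/11$. Put $R_n=\|x_n-o\|$. Since
$x_{n+1}\in H_n$, we have
$\|x_{n+1}-f(x_{n-1})\|\ge\|x_n-f(x_{n-1})\|$. Therefore
$$R_{n+1}\ge R_n-2\rho R_{n-1}\qquad(n\ge1),$$
and $R_n>R_{n-1}/2$ implies $R_{n+1}>R_n/2$. If $R_n\le R_{n-1}/2$ for
all $n\ge1$, then $d_n\to0$. Otherwise $R_n>R_{n-1}/2$ for all large
$n$, and then
$$\ip{o-x_n}{\nu_n}\le-R_n^2+\rho R_nR_{n-1}<0 .$$
So $o\notin H_n$. As in Theorem 3.1, $q\ne o$ and $[x_n,x_{n+1}]$
misses the ray $\{o+t(q-o):t\le0\}$. Moreover,
$$\ip{Gx_n}{d_n}=\ip{\nu_n}{d_n}-\ip{f(x_n)-f(x_{n-1})}{d_n}
\ge-\tfrac\rho2\bigl(\|d_{n-1}\|^2+\|d_n\|^2\bigr).$$
Lemma 2.6, with $k=e^{\pi/5}$, shows that the partial sums of
$(\frac5{12k}-\frac k{10})\|d_n\|^2$ are bounded above. The
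coefficient is positive, since $k^2<3.6<25/6$. Hence $d_n\to0$.
\end{proof}

\begin{theorem}
Suppose that the explicit CQ method is TRUE for $f$. Then $G$ is
integrable, and for every regular pair $(E,\bar x)$,
$$\ip{f_E'(\bar x)w}{w}\le\tfrac13\|w\|^2\qquad
\text{for all }w\in E\cap(G\bar x)^\perp .$$
\end{theorem}

\begin{proof}
Suppose one of the two conclusions fails at $(E,\bar x)$. Put
$g=G\bar x$, $W=E\cap g^\perp$ and $B=f_E'(\bar x)$, and choose
$e\in E$ with $\ip ge=1$. Take $\{w_n\}$ and $S$ from Lemma 5.2, and
let $\ell_n$ be the terms of $S$. There is an $N$-periodic real
sequence with $h_{n+1}-h_n=S/N-\ell_n$. Put
$$x_n=\bar x+\eps w_n+\eps^2h_ne,\qquad
\nu_n=x_n-f(x_{n-1}),\qquad p=\bar x+e .$$
Then $P_E\nu_n=P_Eg+\eps(w_n-Bw_{n-1})+o(\eps)$. Consequently
$$\ip{\nu_n}{d_n}=\eps^2(S/N+o(1)),\qquad\ip{\nu_n}{p-x_n}=1+o(1).$$
Also $d_n/\eps\to w_{n+1}-w_n\in W\setminus\{0\}$, while
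$p-x_{n+1}\to e\notin W$. So for small $\eps$ the half-space
$H_n=\Pi(x_n,\nu_n)$ contains $x_{n+1}$ and $p$, and
$x_n\notin[x_{n+1},p]$.

Let $C=H$, $T\equiv p$ and $C_n^*=[x_{n+1},p]$. By periodicity, (1.3)
holds with $\theta_n=0$ and a large $\mu$. Since
$x_{n+1}\in C_n^*\cap H_n$ and $C_n^*\subset H_{n+1}$, Lemma 2.1 shows
that the method started at $x_0$ generates $\{x_n\}$. This sequence
does not converge.
\end{proof}

\begin{corollary}
{\rm(i)} If $\rho\le1/11$, the explicit CQ method is TRUE for $f$ if
and only if $G$ is integrable.

{\rm(ii)} If $\dim H\ge3$ and $f(x)=Bx+b$ with $\|B\|<1$, it is TRUE
for $f$ if and only if $B=B^*$ and $B\le\frac13I$.
\end{corollary}

\begin{proof}
Combine Theorems 5.1 and 5.2. In (ii), choose the regular pair as in
Corollary 4.2.
\end{proof}

The sets in the proof of Theorem 5.2 use the freedom allowed by (1.3).
The constant $1/3$ is sharp for the original sets (1.4) as well.

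\begin{theorem}
Let $N\ge5$, $\rho=(1+2\cos(2\pi/N))^{-1}$, and $f(x)=\rho x$ on
$C=H=\mathbb R^3$. There are a contraction $T$ and an initial point
such that the explicit CQ method with $C_n^*=C(x_n)$ enters a cycle of
length $N$. These values of $\rho$ decrease to $1/3$, and $N=6$ gives
$f(x)=x/2$.
\end{theorem}

\begin{proof}
Identify $H$ with $\mathbb C\times\mathbb R$. Put $\vartheta=2\pi/N$,
$\zeta=e^{i\vartheta}$, $x_n=(\eps\zeta^n,1)$ and
$\nu_n=x_n-\rho x_{n-1}$. We apply Lemma 2.7 with $\bar x=(0,1)$ and
$g=(0,1-\rho)$. Direct computation gives
\begin{align*}
\ip{\nu_n}{d_n}&=\eps^2(\cos\vartheta-1)
\bigl(1-\rho(1+2\cos\vartheta)\bigr)=0,\\
\lambda_n&=|\zeta-1|^2(1-\rho\cos\vartheta)>0,\\
\kappa_{nm}&=-(1+\rho)(1-\cos\vartheta)|\zeta^n-\zeta^m|^2 .
\end{align*}
Let $y=x_N+t\nu_1$, where $t$ is determined by
$\ip{y-x_1}{\nu_1}=0$. Then $t=O(\eps^2)$. Since $\lambda_n$ does not
depend on $n$, all the hypotheses hold. Take $T$ from the lemma and
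start at $x_*=x_N-(1-t)\nu_1$. Because
$$f(x_*)=x_1-(1+\rho(1-t))\nu_1,$$
the first step gives $x_1$ and $Q_1=H_1$. By (2.5) and Lemma 2.1,
$x_{n+1}=P_{C(x_n)\cap H_n}f(x_n)$ for all $n\ge1$.
\end{proof}

\begin{remark}
For nonlinear $f$ with $\rho>1/11$ there is a gap between Theorems 5.1
and 5.2. We do not have an exact criterion for the explicit method in
that range.
\end{remark}

\section{Generalized CQ algorithms with an averaged anchor}

Both obstructions disappear if the anchor moves slowly. The resulting
method is explicit, and for $C=H$ and the sets (1.4) each step is still
a projection onto two half-spaces. The subsequence argument at the end
of the proof is in the spirit of \cite{Mai}.

\begin{theorem}
Let $\gamma_n\in(0,1]$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. In
{\rm(1.5)}, let $u_0\in H$ be arbitrary and
$$u_{n+1}=(1-\gamma_n)u_n+\gamma_nf(x_{n+1}).$$
This method is TRUE for every contraction $f$.
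\end{theorem}

\begin{proof}
By Lemma 2.5(i), $\|x_{n+1}-q\|\le\|u_n-q\|$. Hence
$$\|u_{n+1}-q\|\le(1-(1-\rho)\gamma_n)\|u_n-q\|+\gamma_n\|f(q)-q\|.$$
So both sequences are bounded, and $\|u_{n+1}-u_n\|\le K\gamma_n$ for
some $K$. Put
$$\Phi(u,x)=\tfrac12\|u-q\|^2-\tfrac12\|u-x\|^2
=\ip{u-q}{x-q}-\tfrac12\|x-q\|^2$$
and $a_n=\Phi(u_n,x_{n+1})$. Lemma 2.5(i) gives
\begin{equation}\tag{6.1}
\tfrac12\|x_{n+1}-q\|^2\le a_n\le\ip{u_n-q}{x_{n+1}-q}.
\end{equation}
Since $x_{n+2}\in H_{n+1}$, we have
$\Phi(u_n,x_{n+2})\le a_n-\frac12\|d_{n+1}\|^2$. Therefore
\begin{align*}
a_{n+1}&\le a_n-\tfrac12\|d_{n+1}\|^2+\ip{u_{n+1}-u_n}{x_{n+2}-q}\\
&\le a_n-\tfrac14\|d_{n+1}\|^2+K^2\gamma_n^2
+\gamma_n\ip{f(x_{n+1})-u_n}{x_{n+1}-q}.
\end{align*}
By Lemma 2.5(i) and (6.1), the last inner product is at most
\begin{multline*}
\rho\|x_{n+1}-q\|^2-\ip{u_n-q}{x_{n+1}-q}+\ip{f(q)-q}{x_{n+1}-q}\\
\le-(1-\rho)a_n+\ip{f(q)-q}{x_{n+1}-q}.
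\end{multline*}
Thus $a_{n+1}\le(1-(1-\rho)\gamma_n)a_n+\gamma_n\delta_n$, where
$$\delta_n=\ip{f(q)-q}{x_{n+1}-q}+K^2\gamma_n
-\frac{\|d_{n+1}\|^2}{4\gamma_n}.$$
Along any subsequence on which $\delta_n\ge0$, we have
$\|d_{n+1}\|^2=O(\gamma_n)\to0$. Lemma 2.5(ii) then gives
$\delta_n\to0$ along that subsequence. Hence $\limsup\delta_n\le0$.
By Lemma 2.4 and (6.1), $x_n\to q$.
\end{proof}

\section{Relations of different algorithms}

Three monotone methods are compared with the CQ method in
\cite[Section 8]{HS}. With a moving anchor they read as follows.

The \emph{monotone Q method} is (1.5) with $Q_{n+1}=Q_n\cap H_{n+1}$.
The \emph{monotone C method} \cite{TTK} is $x_{n+1}=P_{C_n^*}u_n$,
where $C_{n+1}^*\subset C_n^*$. The \emph{monotone CQ method}
\cite{SQ} is (1.5) with $C_{n+1}^*\subset C_n^*\cap Q_n$ and
$Q_{n+1}=C_n^*\cap Q_n\cap H_{n+1}$.

For the explicit monotone C method the next statement is essentially
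due to Kimura and Nakajo \cite{KN}. Their argument covers the other
cases too.

\begin{proposition}
The three monotone methods, with $u_n=f(x_n)$ or with
$u_n=f(x_{n+1})$, are TRUE for every contraction $f$.
\end{proposition}

\begin{proof}
In each case $x_{n+1}=P_{K_n}u_n\in C_n^*$ for a decreasing sequence
of closed convex sets $K_n\supset F(T)$. These sets are $Q_{n+1}$,
$C_n^*$ and $C_n^*\cap Q_n$, respectively. Put $K=\bigcap K_n$. For
$y\in H$ and $m\ge n$,
$$\|P_{K_m}y-P_{K_n}y\|^2\le\dist(y,K_m)^2-\dist(y,K_n)^2 .$$
So $\{P_{K_n}y\}$ is Cauchy, and its limit is $P_Ky$. Let $v$ be the
fixed point of $P_Kf$, and write $u_n=f(x_{n+j})$. Then
$$\|x_{n+1}-v\|\le\rho\|x_{n+j}-v\|+\|P_{K_n}f(v)-v\|,$$
so $x_n\to v$. In particular $d_n\to0$, and Lemma 2.5 gives $v=q$.
\end{proof}

\begin{proposition}
For every contraction $f$,
\begin{center}
explicit CQ TRUE $\Rightarrow$ implicit CQ TRUE $\Rightarrow$
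monotone Q TRUE\\
$\Leftrightarrow$ monotone C TRUE $\Leftrightarrow$ monotone CQ TRUE.
\end{center}
If $\dim H\ge3$, neither of the first two implications can be
reversed.
\end{proposition}

\begin{proof}
The first implication follows from Theorems 5.2 and 3.1. The others
follow from Proposition 7.1. By Corollaries 4.2 and 5.3, the first
cannot be reversed for $f(x)=x/2$, and the second cannot be reversed
for any nonsymmetric linear contraction.
\end{proof}

\end{document}
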